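# Existence, uniqueness and stability in recursive principal components analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive PCA asks for a linear recurrent network whose weights extract the principal subspace of its own input and state. Voegtlin (2005) gave an existence argument for sufficiently small feedback gains, and suggested that solutions exist at every gain. We settle this question. For scalar inputs, solutions exist for every gain α < 1 and every network size. The solution is unique for α ≤ 1/2 and stable under the averaged Oja rule for α < 1/2, and the constant 1/2 is optimal for both statements. For α ≤ 1/5, the averaged rule converges from almost every orthonormal initial condition. In every higher input dimension, existence can fail at every gain and every network size. It is restored by an explicit spectral condition on the input.

*Keywords:* Recursive PCA; Oja's rule; Recurrent neural network; Fixed point; Global convergence

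## 1. Introduction

Oja's rule (Oja, 1989) is well understood when the distribution of the data does not depend on the weights. Global convergence results are available in that setting, for Oja's flows (Liu & Liu, 2022; Yan, Helmke, & Moore, 1994) and for Hebbian/anti-Hebbian networks (Lipshutz & Lipshutz, 2026). When a network receives its own past activity, learning changes the distribution being learned. Even the existence of a solution then requires proof.

Voegtlin (2005) introduced this problem as Recursive PCA. His Theorem 1 compares the speed of an idealized learning procedure with the speed of its target, and he deduces that solutions exist on an unspecified interval of small gains. Existence at all gains and convergence of the learning rule were left open. Sperduti (2006) later derived exact solutions for finite sequences and trees from explicit vector encodings of the data. To our knowledge, both questions have remained open for a stationary input and a network of prescribed size. A comparable self-consistency problem occurs in adaptive filtering, where Regalia, Mboup, and Ashari (1997) established the existence of stationary points of the Steiglitz–McBride algorithm.

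In this paper, we show that the answer depends on the dimension of the input. A scalar input forces a gap in the spectrum of the network's covariance matrix, whatever its temporal statistics. This gap yields existence at all gains, as well as uniqueness and convergence on intervals that depend neither on the input nor on the number of neurons. Vector inputs force no such gap, and they may have no solution.

## 2. The network and its learning rule

Let $(x_t)$ be a bounded, zero-mean, stationary series in $\mathbb R^n$, and let $0<\alpha<1$. The state $y_t\in\mathbb R^m$ is the stationary solution of

$$y_t=Wz_t,\qquad z_t=\begin{bmatrix}x_t\\ \sqrt\alpha\,y_{t-1}\end{bmatrix},\qquad W=[W_x\;\;W_y].\tag{1}$$

Expectations are written $\langle\cdot\rangle$, and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put $\Sigma=\langle zz^T\rangle$ and $\Lambda=\langle yy^T\rangle$. We call $W$ *orthonormal* if $WW^T=I$. Near the orthonormal matrices, $\Sigma$ is an analytic function of $W$. The reconstruction error is $E=\langle|z-W^TWz|^2\rangle$.

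Oja's update is proportional to $y_t(z_t-W^Ty_t)^T$. In the limit of slow learning it is described by its average,

$$\dot W=W\,\Sigma(W)\,(I-W^TW).\tag{2}$$

This equation preserves orthonormality. All our statements about the learning rule refer to (2).

Section 3 treats scalar inputs and Section 4 treats vector inputs. Section 5 bounds the error of a solution. Section 6 shows that the threshold 1/2 cannot be raised.

## 3. Solutions of Recursive PCA

**Definition** (Voegtlin, 2005). A *solution* is an orthonormal $W$ whose rows span an $m$-dimensional subspace of maximal variance for $\Sigma(W)$.

An orthogonal change of state coordinates $O$ replaces $W$ by $[OW_x\;\;OW_yO^T]$. We call these matrices *equivalent*. A scalar input is *rich* if $(x_t,\dots,x_{t-m})$ has an invertible covariance matrix. This is weaker than the invertibility of $\Sigma$ assumed by Voegtlin.

### 3.1. A fixed-point formulation

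Let $H$ be the real Hilbert space spanned by the random variables $x^i_t$, with covariance as inner product. Let $S$ be the unitary delay, $Sx^i_t=x^i_{t-1}$. Write $u\otimes v$ for the operator $w\mapsto\langle vw\rangle u$, and define

$$R=\sum_i x_0^i\otimes x_0^i,\qquad M(K)=R+\alpha SKS^*,\qquad G=\sum_{k\ge0}\alpha^kS^kRS^{*k}.\tag{3}$$

The operator $G$ has finite trace and does not depend on the weights. Its eigenvalues are denoted by $\gamma_j$.

A network is represented by its *state operator* $K=\sum_i y_0^i\otimes y_0^i$. Solutions are the networks for which $K$ is obtained from $M(K)$ by keeping $m$ leading eigenvalues (Lemma A1). This truncation is discontinuous when $\lambda_m=\lambda_{m+1}>0$, which is the obstacle to a fixed-point argument.

### 3.2. Existence and uniqueness

**Theorem 1.** *Let $n=1$ and $m\ge1$.*

1. *For every input and every $\alpha\in(0,1)$, a solution exists. Every solution satisfies*
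$$\lambda_{i+1}(\Sigma)\le\alpha\lambda_i(\Sigma),\qquad 1\le i\le m.\tag{4}$$
2. *If the input is rich and $\alpha\le1/2$, the solution is unique up to equivalence.*
3. *If $\alpha<1/2$, the ideal procedure $K\mapsto T_\alpha(M(K))$ of Appendix A.3 is a contraction of ratio $\alpha/(1-\alpha)$ in Frobenius norm. Its fixed point is the state operator of every solution.*

**Proof.** See Appendix A. □

Part 3 is the counterpart of Voegtlin's speed estimate, for a different ideal procedure. Any prescribed ratio $\theta<1$ is achieved on the explicit interval $\alpha\le\theta/(1+\theta)$.

### 3.3. Convergence of the learning rule

The next result concerns Oja's rule rather than an ideal procedure.

**Theorem 2.** *Let $n=1$ and $m\ge1$, and let the input be rich.*

1. *For every $\alpha\in(0,1)$, each orthonormal equilibrium of (2) with $\Lambda$ invertible is a solution.*
2. *If $\alpha<1/2$, the solution is stable. Every trajectory starting close enough to it, orthonormal or not, converges exponentially to an equivalent solution.*
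3. *If $\alpha\le1/5$, every trajectory starting at an orthonormal matrix with $\Lambda$ invertible converges exponentially to a solution. This covers almost every orthonormal matrix.*

**Proof.** See Appendix B. □

Voegtlin observed that $E$ can increase during learning, so it is not a Lyapunov function. We use instead the covariance between the state and the discarded component of $z$. For part 3, we first show that learning makes every eigenvalue of $\Lambda$ large compared with $E$. From then on, this covariance decays.

## 4. Vector inputs

### 4.1. Inputs without solutions

**Theorem 3.**

1. *For every $n\ge2$, $m\ge1$ and $\alpha\in(0,1)$, some input has no solution. The input can be chosen mixing, with an invertible covariance matrix on every finite time window.*
2. *For $n=2$ and $m=1$, a single input has no solution for any $\alpha\in(0,1)$. For this input, no trajectory of (2) starting at an orthonormal matrix with $W_x\ne0$ converges.*

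**Proof.** See Appendix C. □

In part 2, $\Sigma$ is invertible whenever $W_x\neq0$. Thus even the small-gain existence statement of Voegtlin (2005) needs a further hypothesis. The argument given there takes the principal projection to be unique. It also treats a bound on $\Sigma^{-1}$ as constant when $\alpha\to0$, although $\Sigma$ contains the block $\alpha\Lambda$.

### 4.2. A sufficient condition

Write $m=kn+j$ with $1\le j\le n$. Let $C_k$ be the covariance of the residual of $x_{t-k}$ after linear regression on $(x_t,\dots,x_{t-k+1})$. In particular $C_0=\langle xx^T\rangle$. Set $\lambda_{n+1}(C_k)=0$.

**Theorem 4.** *For any $n$ and $m$, a solution exists if $\gamma_{m+1}<(1-\alpha)\gamma_m$. If*

$$(1+\alpha)\gamma_{m+1}<(1-\alpha)\gamma_m,\tag{5}$$

*its state operator is unique, and an ideal procedure converges to it geometrically. Condition (5) holds for all small $\alpha$ if $(x_t,\dots,x_{t-k+1})$ has an invertible covariance matrix and $\lambda_j(C_k)>\lambda_{j+1}(C_k)$.*

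**Proof.** See Appendix A. □

## 5. The error of a solution

Solutions need not minimize $E$, but they are never far from the minimum $E_{\min}$ over orthonormal matrices.

**Proposition 1.** *Every solution satisfies $E\le E_{\min}/(1-\alpha)$. If $n=1$, it also satisfies $E\le\alpha^m\langle x^2\rangle$.*

**Proof.** By Eq. (A1), any orthonormal network with state operator $K'$ and error $E'$ satisfies $K'\le M(K')\le G$ and $E'=(1-\alpha)\operatorname{tr}(G-K')$. Since $K'$ has rank at most $m$, we get $E'\ge(1-\alpha)\sum_{i>m}\gamma_i$. At a solution, $E=\sum_{i>m}\lambda_i(M(K))\le\sum_{i>m}\gamma_i$.

For $n=1$, we have $E=\lambda_{m+1}(\Sigma)$. Taking the trace of $\Sigma$ and using (4),

$$\langle x^2\rangle=E+(1-\alpha)\operatorname{tr}\Lambda\ge E\Big(1+(1-\alpha)\sum_{i=1}^m\alpha^{-i}\Big)=\alpha^{-m}E.\qquad\square$$

The second bound is attained for white input by the delay line $y^i_t=\alpha^{(i-1)/2}x_{t-i+1}$. Both bounds transfer to the contextual error, which equals $E/(1-\alpha)$ by Theorem 2 of Voegtlin (2005).

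## 6. Optimality of the threshold

**Proposition 2.** *For every $\alpha>1/2$, there is a rich scalar input for which a network with $m=1$ has three inequivalent solutions, one of them unstable.*

**Proof.** Choose $c\in(1/\alpha-1,1)$. Interleave two independent symmetric Markov chains on $\{\pm1\}$, each with switching probability $(1-c)/2$. The autocovariance is $c^{|k|}$ at lag $2k$ and zero at odd lags.

Write $W=[b\;\;a]$ with $a^2+b^2=1$. In the notation of Appendix B.3, Eq. (2) gives $\dot a=b^2\int(\zeta-a)|1-a\zeta|^{-2}d\mu$. Summing the geometric series yields

$$\dot a=\frac{a(1-a^2)\,\big(\alpha(1+c)-1-c\alpha a^2\big)}{(1-\alpha a^2)(1-c\alpha a^2)}.$$

There are three zeros in $(-1,1)$, and $a=0$ is unstable. All three are solutions by Theorem 2(1). They are inequivalent because equivalence preserves $a$. □

## 7. Conclusion

We have established the following results:

- At any given gain and network size, Recursive PCA is solvable for all inputs of dimension $n$ if and only if $n=1$.
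- For scalar inputs, 1/2 is the exact threshold for guarantees of uniqueness and stability that cover all rich inputs and all network sizes.
- For rich scalar inputs and $\alpha\le1/5$, the averaged learning rule converges from almost every orthonormal start.

We do not claim that 1/5 is optimal. Global convergence for scalar inputs at larger gains remains open, and we have not analysed the fluctuations caused by a finite learning rate.

## Appendix A. Proofs of Theorems 1 and 4

### A.1. Notations

We write $(\cdot,\cdot)_F$ and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) product and norm. A *truncation* of a positive finite-rank operator is the sum of $m$ leading terms of a spectral decomposition. By the Eckart–Young theorem, it is a nearest operator of rank at most $m$.

For an orthonormal network, define $Z:\mathbb R^{n+m}\to H$ by $Zv=v^Tz_0$. Then

$$Z^*Z=\Sigma,\qquad ZZ^*=M(K),\qquad K=ZW^TWZ^*.$$

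Hence $N=M(K)-K$ is positive, with trace $E$. Since $M(G)=G$, we have $G-K=N+\alpha S(G-K)S^*$, and so

$$G-K=\sum_{k\ge0}\alpha^kS^kNS^{*k},\qquad K\le M(K)\le G.\tag{A1}$$

This derivation applies to any bounded $K$ with $M(K)-K\ge0$. For a rich input, $G$ has rank greater than $m$. Thus $E>0$ for every orthonormal network, and $\Sigma$ is invertible at a solution.

**Lemma A1.** *An operator $K\ge0$ is the state operator of a solution if and only if it is a truncation of $M(K)$. If $\Sigma$ is invertible, $K$ determines the solution up to equivalence.*

**Proof.** Necessity follows from the singular value decomposition of $Z$.

Conversely, factor $K=YY^*$ with $Y:\mathbb R^m\to H$. Set $Z=[X\;\;\sqrt\alpha SY]$, where $Xv=v^Tx_0$, so that $ZZ^*=M(K)$. Take as rows of $W_0$ the right singular vectors of $Z$ corresponding to the terms retained in $K$. If $K$ has rank below $m$, complete them with orthonormal vectors of $\ker Z$.

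Both $Y$ and $ZW_0^T$ factor $K$, so $Y=ZW_0^TO^T$ for some orthogonal $O$. The stationary series whose coordinates are the columns of $S^{-t}Y$ therefore satisfies (1) with $W=OW_0$. This $W$ is a solution.

Finally, $K$ determines $Y$ up to an orthogonal factor, and $Y=ZW^T$ determines $W$ when $Z$ is injective. □

### A.2. Existence

For $\beta\in(0,1)$, say that the input has *gap $\beta$* if every $K\ge0$ of rank at most $m$ satisfies the implication

$$0\le M(K)-K\le\lambda_{m+1}(M(K))\,I\quad\Longrightarrow\quad\lambda_{m+1}(M(K))\le\beta\lambda_m(M(K)).\tag{A2}$$

The premise holds at every solution.

**Lemma A2.** *An input with gap $\beta$ has a solution.*

**Proof.** The set $\mathcal C=\{K:0\le K\le G\}$ is convex and closed in Frobenius norm. If $P$ projects onto the first $l$ eigenvectors of $G$, then $\|K(I-P)\|_F^2\le\gamma_1\sum_{i>l}\gamma_i$ on $\mathcal C$. Hence $\mathcal C$ is compact.

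For $K\in\mathcal C$, let $\tau=\lambda_{m+1}(M(K))$. Define $\Phi(K)$ by applying to the eigenvalues of $M(K)$ the function

$$\lambda\mapsto\min\Big\{\lambda,\ \frac{(\lambda-\tau)_+}{1-\beta}\Big\}.$$

Then $\Phi(K)$ has rank at most $m$, and $0\le\Phi(K)\le M(K)\le M(G)=G$. Also $M(K)-\Phi(K)\le\tau I$. The map $\Phi$ is continuous in operator norm, and therefore in Frobenius norm, because its values have bounded rank.

By Schauder's theorem, $\Phi$ has a fixed point $K$. It satisfies the premise of (A2), so the first $m$ eigenvalues of $M(K)$ are at least $\tau/\beta$. The function above leaves them unchanged and sends the others to zero. Lemma A1 applies. □

### A.3. The ideal procedure

We use a proximal relaxation of truncation, of the kind studied by Andersson, Carlsson, and Olsson (2016). Deriving uniqueness from a spectral gap follows an idea in low-rank optimization (Olsson, Carlsson, & Bylow, 2017).

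On self-adjoint Hilbert–Schmidt operators, consider the continuous convex function

$$F(L)=\sup\{(L,K)_F-\tfrac12\|K\|_F^2:\ K\ge0,\ \operatorname{rank}K\le m\}.$$

Given $M$, let $L$ be the unique minimizer of $\frac\beta2\|L\|_F^2+(1-\beta)F(L)-(M,L)_F$. Set $T_\beta(M)=(M-\beta L)/(1-\beta)$. Equivalently,

$$K=T_\beta(M)\iff M=\beta L+(1-\beta)K\ \text{ for some }L\text{ with }K\in\partial F(L).$$

The ideal procedure iterates $K\mapsto T_\beta(M(K))$. Its intermediate iterates may have rank greater than $m$.

**Lemma A3.** *This map is Lipschitz with constant $\alpha/(1-\beta)$. If the input has gap $\beta$, it fixes the state operator of every solution.*

**Proof.** Let $K=T_\beta(M)$ and $K'=T_\beta(M')$. Monotonicity of $\partial F$ gives $(M-M',K-K')_F\ge(1-\beta)\|K-K'\|_F^2$. So $T_\beta$ is Lipschitz with constant $1/(1-\beta)$, while $M(\cdot)$ multiplies distances by $\alpha$.

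At a solution, (A2) shows that $K$ is a truncation of $L=K+N/\beta$. It attains the supremum defining $F(L)$, so $K\in\partial F(L)$. Moreover $\beta L+(1-\beta)K=M(K)$. □

### A.4. Proof of Theorem 1

For $n=1$, $R$ has rank at most one. If $0\le K\le M(K)$, Weyl's inequalities give

$$\lambda_{i+1}(M(K))\le\alpha\lambda_i(K)\le\alpha\lambda_i(M(K)).$$

Every scalar input therefore has gap $\alpha$. The three lemmas prove parts 1 and 3, and part 2 for $\alpha<1/2$.

Let $\alpha=1/2$, and suppose that two solutions have $\Delta=K-K'\ne0$. Since $K$ is a truncation of $K+2N$, we have $\|\Delta+2N\|_F\ge\|2N\|_F$. As $KN=0$, this reads $(K',N)_F\le\|\Delta\|_F^2/4$. The symmetric inequality also holds. Using $\Delta-\frac12S\Delta S^*=N'-N$, we obtain

$$\tfrac12\|\Delta\|_F^2\le(\Delta,\Delta-\tfrac12S\Delta S^*)_F=(K,N')_F+(K',N)_F\le\tfrac12\|\Delta\|_F^2.$$

Equality forces $S\Delta S^*=\Delta$, and hence $K+2N=K'+2N'=:L$.

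Thus $K$ and $K'$ are distinct truncations of $L$. This operator has rank $m+1$, and its first $m$ eigenvalues are distinct by (4). So $\lambda=\lambda_m(L)>0$ has a two-dimensional eigenspace $V$. The operators $K,K'$ agree on $V^\perp$, and on $V$ they equal $\lambda\,u\otimes u$ and $\lambda\,u'\otimes u'$ for unit vectors $u,u'$. It follows that $V$ is the range of $\Delta$, so $SV=V$.

The compression of $R=\frac12(K+L-SKS^*)$ to $V$ is then

$$R_V=\tfrac\lambda2\big(u\otimes u+(I_V-Su\otimes Su)\big).$$

It has rank at most one, so the two rank-one projections in this sum coincide. Hence $R_V=\lambda\,u\otimes u$. The same argument gives $R_V=\lambda\,u'\otimes u'$, contradicting $\Delta\neq0$. □

### A.5. Proof of Theorem 4

Under the premise of (A2), Eq. (A1) gives $\|N\|\le\lambda_{m+1}(M(K))\le\gamma_{m+1}$, and then $\|G-M(K)\|\le\alpha\gamma_{m+1}/(1-\alpha)$. With $q=\gamma_{m+1}/\gamma_m<1-\alpha$, it follows that

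$$\frac{\lambda_{m+1}(M(K))}{\lambda_m(M(K))}\le\frac{(1-\alpha)q}{1-\alpha-\alpha q}<1.$$

Under (5), this bound is below $1-\alpha$. Lemmas A2 and A3 give the first two assertions.

For the last, put $R_k=S^kRS^{*k}$. Let $P$ project onto the orthogonal complement of the $kn$ coordinates of $x_0,\dots,x_{1-k}$. The operator $PR_kP$ has the same nonzero eigenvalues as $C_k$. For $1\le i\le n+1$, the min–max principle gives

$$\gamma_{kn+i}\le\lambda_i(PGP)=\alpha^k\lambda_i(C_k)+O(\alpha^{k+1}).$$

In the other direction, there is $c>0$ such that, for every $\epsilon\in(0,1)$,

$$\alpha^{-k}G\ge\frac c\alpha(I-P)+R_k\ge\Big(\frac c\alpha-\frac{\|R\|}\epsilon\Big)(I-P)+(1-\epsilon)PR_kP.$$

Therefore $\alpha^{-k}\gamma_{kn+i}\to\lambda_i(C_k)$ as $\alpha\to0$. So $q\to\lambda_{j+1}(C_k)/\lambda_j(C_k)<1$, which implies (5) for small $\alpha$. □

## Appendix B. Proof of Theorem 2

### B.1. Notations and equilibria

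Write $r=\sqrt\alpha$ and $|v|_Q^2=v^TQv$. Complete an orthonormal $W=[b\;\;A]$ to a rotation matrix by a last row $w=[d\;\;c^T]$. Put $e_t=wz_t$ and $g=\langle ye\rangle$. Then $E=\langle e^2\rangle$, Eq. (2) becomes $\dot W=gw$, and

$$A^TA+cc^T=I,\qquad r\,y_{t-1}=A^Ty_t+c\,e_t.\tag{B1}$$

Suppose that $g=0$ and $\Lambda>0$. The spectrum of $\Sigma$ then consists of $E$ and the spectrum of $\Lambda$. Since $\alpha\Lambda$ is a principal block of $\Sigma$, the least eigenvalue of $\Sigma$ is at most $\alpha\lambda_m(\Lambda)<\lambda_m(\Lambda)$. It must therefore be $E$. This proves part 1.

For $h\in\mathbb R^m$, consider the variation $\delta W=hw$, $\delta w=-h^TW$. Writing $\eta=\delta y$, we have

$$\eta_t=rA\eta_{t-1}+he_t,\qquad\delta e_t=-h^Ty_t+\varepsilon_t,\qquad\varepsilon_t=r\,c^T\eta_{t-1}.\tag{B2}$$

The resulting variation of $g$ is linear in $h$:

$$Jh:=\langle\eta e\rangle+\langle y\,\delta e\rangle=\langle\eta e\rangle-\Lambda h+\langle y\varepsilon\rangle.\tag{B3}$$

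Along (2), $\dot g=Jg$ and $\|\dot W\|_F=|g|$. As in Krasovskii's method, we use $|g|^2$ as a Lyapunov function.

### B.2. Local stability

**Lemma B1.** *At a solution with $\alpha<1/2$, we have $h^TJh<0$ for all $h\ne0$.*

**Proof.** Scale the input so that $E=1$. Then $\Lambda\ge I/\alpha$, and $Q=\Lambda-I$ satisfies $Q\ge(1-\alpha)\Lambda$. Set

$$p=\langle\eta e\rangle,\qquad u=p-h,\qquad v=p+\Lambda^{-1}\langle y\,\delta e\rangle,$$

so that $Jh=-Qp+\Lambda v$.

We first bound $u$. Since $g=0$, (B1) gives $A^TQA=\alpha\Lambda-I$. By (B2), $\langle|\eta-he|_Q^2\rangle=\alpha\langle|\eta|^2_{\alpha\Lambda-I}\rangle$. Write $\eta=pe+\eta'$, with $\eta'$ uncorrelated with $e$. Because $Q\ge\alpha(\alpha\Lambda-I)$, the term $\eta'$ contributes at least as much to the left side as to the right. Hence

$$|u|_Q^2\le\alpha|p|^2_{\alpha\Lambda-I}\le|p|_Q^2-(1-\alpha)|p|_\Lambda^2.\tag{B4}$$

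The second inequality uses $|p|^2\le\alpha|p|^2_\Lambda$.

To bound $v$, differentiate $K+e\otimes e=M(K)$:

$$\delta K+\delta e\otimes e+e\otimes\delta e=\alpha S\,\delta K\,S^*.$$

Let $X$ be the compression of $\delta K$ to $e^\perp$. Since $\delta K\,e=p^Ty$ is orthogonal to $e$, we have $\|\delta K\|_F^2=\|X\|_F^2+2|p|_\Lambda^2$. The left side has the same compression $X$. It maps $e$ to a vector whose projection on the span of the $y^i$ is $v^Ty$. Comparing norms gives $\|X\|_F^2+2|v|^2_\Lambda\le\alpha^2(\|X\|_F^2+2|p|_\Lambda^2)$. Thus $v'=Q^{-1}\Lambda v$ satisfies

$$|v'|_Q^2\le\frac{|v|_\Lambda^2}{1-\alpha}\le\frac{\alpha^2}{1-\alpha}|p|_\Lambda^2.\tag{B5}$$

Combining (B4) and (B5),

$$\begin{aligned}-2h^TJh&=2(p-u)^TQ(p-v')\\&=|p-u-v'|_Q^2+|p|_Q^2-|u|_Q^2-|v'|_Q^2\ \ge\ \frac{1-2\alpha}{1-\alpha}|p|_\Lambda^2.\end{aligned}$$

If $p=0$, then (B4) gives $u=0$, so $h=0$. □

**Proof of part 2.** Let $W$ be any matrix near the solution. Put $D=I-WW^T$, and evaluate $g$ at the orthonormal matrix $(WW^T)^{-1/2}W$. Eq. (2) gives $\dot D=-\Lambda D-D\Lambda$. Since the vector field is smooth and tangent to the orthonormal matrices,

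$$\dot g=Jg+O(\|D\|_F),\qquad\|\dot W\|_F=O(|g|+\|D\|_F).$$

On a fixed neighbourhood of the solution, $\Lambda$ and $-(J+J^T)$ are uniformly positive definite. There $D$, $g$ and $\dot W$ decay exponentially, and the length of the trajectory is at most a constant times the initial value of $|g|+\|D\|_F$. A trajectory starting close enough therefore stays in the neighbourhood and converges exponentially. Its limit is a solution by part 1, and is equivalent to the given one by Theorem 1. □

### B.3. Growth of the smallest variance

**Lemma B2.** *Let $\kappa^2=\alpha/(1-\alpha)$ and $\sigma=\lambda_m(\Lambda)/E$. Along an orthonormal trajectory that starts with $\sigma>0$, the ratio $\sigma$ stays positive, and at almost every time*

$$\dot\sigma/\sigma\ge E\,(1-2\kappa^2-\alpha\sigma).$$

**Proof.** Place the spectral measure $\mu$ of the input on the circle $|\zeta|=r$, so that $\langle x_tx_{t-k}\rangle=\int(\zeta/r)^kd\mu$. Represent the series $\sum_k\psi_kr^kx_{t-k}$ by the function $\psi(\zeta)=\sum_k\psi_k\zeta^k$. Covariances become inner products in $L^2(\mu)$. Define

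$$\rho=(I-\zeta A)^{-1},\quad f=\rho b,\quad\Theta=d+\zeta c^Tf,\quad\ell=\zeta c^T\rho,\quad\varphi=\ell g.$$

Taking $h=g$ in (B2), the series $y,e,\dot y,\varepsilon$ are represented by $f,\Theta,\Theta\rho g,\Theta\varphi$ respectively.

By (B1), $\sum_{k\ge0}(c^TA^kg)^2\le|g|^2$. The Cauchy–Schwarz inequality then gives $|\varphi|\le\kappa|g|$ on the circle. Hence

$$\dot E=-2|g|^2+2\int\operatorname{Re}\varphi\,|\Theta|^2d\mu\le-2|g|^2+2\kappa|g|E.\tag{B6}$$

To compute $\dot\Lambda$, introduce the matrix function $\Psi=\Theta\rho-f\ell$. By (B1),

$$(\zeta I-A^T)f=\Theta c,\qquad(\zeta I-A^T)\Psi=\Theta(\zeta A^TA-A^T)\rho=-\Theta A^T.$$

Away from the spectrum of $A$, this gives

$$\Psi(\zeta)f(\zeta')=-\Theta(\zeta)\Theta(\zeta')A^T(\zeta I-A^T)^{-1}(\zeta'I-A^T)^{-1}c.$$

So $\Psi(\zeta)f(\zeta')=\Psi(\zeta')f(\zeta)$, and by continuity this holds on the whole circle. Integrating against $\overline{\Theta(\zeta')}\,d\mu(\zeta')$ yields $\Psi g=\Omega f$, where $\Omega=\int\bar\Theta\Psi\,d\mu$ is a real matrix. Thus $\dot y$ is represented by $(\Omega+\varphi I)f$, and

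$$\dot\Lambda=\Omega\Lambda+\Lambda\Omega^T+2\int\operatorname{Re}\varphi\;ff^*d\mu.\tag{B7}$$

Let $v$ be a real unit eigenvector for $\lambda=\lambda_m(\Lambda)$, and put $\xi=\rho v$. From $\xi-v=\zeta A\xi$ and (B1),

$$2\operatorname{Re}v^T\xi=1+|\xi|^2-\alpha|A\xi|^2\ge1+|c^T\xi|^2.$$

Since $\int|v^Tf|^2d\mu=\lambda$, completing the square gives

$$2v^T\Omega v\ge\int\big(|\Theta|^2+|\Theta c^T\xi|^2-2r\,|v^Tf|\,|\Theta c^T\xi|\big)d\mu\ge E-\alpha\lambda.$$

The eigenvalue $\lambda$ is locally Lipschitz in time, and $\dot\lambda=v^T\dot\Lambda v$ wherever it is differentiable. By (B7),

$$\dot\lambda\ge\lambda\,(E-\alpha\lambda-2\kappa|g|).$$

The bracket is bounded, so $\lambda$ stays positive. Together with (B6),

$$\dot\sigma/\sigma\ge E-\alpha\lambda-4\kappa|g|+2|g|^2/E\ge E(1-2\kappa^2-\alpha\sigma).\qquad\square$$

### B.4. Global convergence

Let $\alpha\le1/5$, so that $\kappa\le1/2$. By Appendix A.1 and compactness, $E\ge E_{\min}>0$. Lemma B2 gives $\dot\sigma/\sigma\ge E_{\min}/20$ while $\sigma\le9/4$. Hence $\sigma\ge9/4$ from some finite time onwards.

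At such a time, take a unit vector $h$ and set

$$l=h^T\Lambda h/E\ge9/4,\qquad X=\sqrt{\langle|\eta|^2\rangle/E},\qquad Y=\sqrt{\langle\varepsilon^2\rangle/E}.$$

By (B1) and (B2), $\langle|\eta-he|^2\rangle+\langle\varepsilon^2\rangle=\alpha\langle|\eta|^2\rangle$. The triangle inequality gives $(X-1)^2+Y^2\le\alpha X^2$, that is,

$$(1-\alpha)\Big(X-\frac1{1-\alpha}\Big)^2+Y^2\le\kappa^2.$$

Apply the Cauchy–Schwarz inequality first to (B3), then to this constraint:

$$\begin{aligned}\frac{h^TJh}E&\le-l+X+\sqrt l\,Y\le-l+\frac1{1-\alpha}+\kappa\sqrt{l+\frac1{1-\alpha}}\\&\le-l+\frac54+\frac12\sqrt{l+\frac54}<-\frac1{20}.\end{aligned}$$

The last inequality holds at $l=9/4$, and its left side decreases with $l$.

Thus $|g|=\|\dot W\|_F$ decays exponentially, and $W$ converges exponentially. The limit has $g=0$ and $\lambda_m(\Lambda)\ge9E_{\min}/4$, so it is a solution by part 1.

Finally, $\det\Lambda$ is analytic on the connected manifold of orthonormal matrices. It is positive at the delay line, because the input is rich. Its zero set therefore has measure zero. □

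## Appendix C. Proof of Theorem 3

### C.1. One neuron

For part 2, let $x_t=(\cos(t+\phi),\sin(t+\phi))^T+\nu_t$. Here $\phi$ is uniform on $[0,2\pi)$, and the coordinates of the $\nu_t$ are independent random signs, independent of $\phi$.

Suppose that $W=[b^T\;\;a]$ is an orthonormal equilibrium with $b\ne0$. Then $\langle yz\rangle$ is parallel to $W^T$. Let $b^\perp$ be $b$ rotated by $\pi/2$. We obtain

$$0=\langle y_t\,x_t^Tb^\perp\rangle=\frac{|b|^2}2\sum_{k\ge0}(\sqrt\alpha\,a)^k\sin k=\frac{|b|^2\sqrt\alpha\,a\sin1}{2|1-\sqrt\alpha\,ae^{i}|^2}.$$

So $a=0$. The last coordinate of $\langle yz\rangle$ must then vanish, but it equals $\sqrt\alpha\cos(1)/2$. Hence every orthonormal equilibrium has $b=0$. Its state is zero, so it is not a solution. Since solutions are equilibria, none exists.

Moreover, $b^Tx_t=y_t-\sqrt\alpha\,ay_{t-1}$, so (2) gives

$$b^T\dot b\ge\langle y^2\rangle\,(1-\sqrt\alpha-|b|^2).$$

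A trajectory starting with $b\ne0$ thus stays away from $b=0$, and cannot converge.

### C.2. Any number of neurons

Fix $n\ge2$, $m$ and $\alpha$. We add a strong signal that occupies $m-1$ neurons, leaving the last one with a rotation.

Let $H=V\oplus\Pi$, where $V=\mathbb R^{m-1}$ and $\Pi=\mathbb C$ is viewed as a real plane. Let $S$ permute the basis of $V$ cyclically and multiply $\Pi$ by $e^{i}$. Let $v$ be the first basis vector of $V$; if $m=1$, all terms involving $V$ are omitted. For $L>0$ and $p\in\Pi$, set

$$x^1=(Lv,1),\qquad x^2=(0,p),\qquad x^j=0\quad(j>2).$$

These data are realized by a bounded stationary input. Take $U_0$ uniform on the sphere of radius $\sqrt{m+1}$ in $H$, and put $U_{t+1}=SU_t$ and $x_t^j=U_t\cdot x^j$.

With respect to $V\oplus\Pi$,

$$G=\begin{bmatrix}L^2B&LD\\LD^*&C\end{bmatrix},$$

where $B>0$, $C$ and $D$ do not depend on $L$. The vector $x^1$ is cyclic for $S$, because $e^{\pm i}$ are not roots of unity. Its contribution to $G$ is therefore positive definite. The Schur complement is

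$$\Gamma=C-D^*B^{-1}D=\Gamma_1+\sum_{k\ge0}\alpha^k(e^{ik}p)\otimes(e^{ik}p),$$

with $\Gamma_1>0$ independent of $p$.

Identify the traceless symmetric operators on $\Pi$ with $\mathbb C$, so that the traceless part of $p\otimes p$ is $p^2$. The traceless part of the sum above is $p^2/(1-\alpha e^{2i})$, which takes every complex value. We can thus fix $p$ so that $\Gamma=cI$ with $c>0$.

Suppose that solutions exist along a sequence $L\to\infty$. Since $\dim H=m+1$, each has $N=\tau\,\xi\otimes\xi$, where $|\xi|=1$, $K\xi=0$ and $\tau\le\gamma_{m+1}\le\|C\|$. By (A1),

$$G\xi=\tau\sum_{k\ge0}\alpha^k(S^k\xi\cdot\xi)\,S^k\xi.\tag{C1}$$

The right side is bounded, so the $V$-component gives $L\xi_V=-B^{-1}D\xi_\Pi+O(1/L)$. Pass to a subsequence on which $\tau$ and $\xi$ converge. The limit of $\xi$ is a unit vector of $\Pi$, and the $\Pi$-component of (C1) becomes

$$c=\tau\sum_{k\ge0}\alpha^ke^{ik}\cos k.$$

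The sum has imaginary part $\alpha\sin2/(2|1-\alpha e^{2i}|^2)\ne0$. This forces $\tau=0$ and then $c=0$, a contradiction. We can therefore fix $L$ for which there is no solution.

To make the input mixing, resample $U_t$ uniformly with probability $\epsilon$ at each step. Also add independent noise $\pm\epsilon$ to every input coordinate, which makes all finite-window covariances invertible. As $\epsilon\to0$, the autocovariances converge boundedly, so $\Sigma(W)$ converges uniformly on the compact set of orthonormal matrices.

Solutions are characterized by the closed condition $\operatorname{tr}W\Sigma W^T=\sum_{i\le m}\lambda_i(\Sigma)$. Solutions for arbitrarily small $\epsilon$ would therefore accumulate at a solution for $\epsilon=0$. Hence there is none for small $\epsilon$, which proves part 1. □
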